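# Faster Satisfiability for Strided Difference Bound Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Strided Difference Bound Matrix (SDBM) is a system of $m$ difference constraints, variable bounds and single-variable congruences over $n$ integer variables. Pitchanathan, Cohen, Zinenko and Grosser decide its satisfiability in $O(nmD)$ time, where $D$ is the least common multiple of the divisors. When the divisors are harmonic, meaning that each divides the next, they need $O(n^4)$ time. We solve the harmonic case by a Las Vegas algorithm with $O(nm\log(2+n^2/m))$ expected arithmetic operations, whatever the number and size of the divisors. The algorithm extends to octagonal constraints. It also extends to arbitrary divisors, at the cost of a factor nearly linear in a parameter that can be taken to be at most the odd part of $D$. Deterministically, we obtain $O(n^{2.9931})$ operations for harmonic systems and $\tilde O(mD)$ for general SDBMs. Unless CNF satisfiability with unbounded clause width admits an exponential speedup over exhaustive search, the exponent of $D$ is optimal and harmonic systems have no near-linear-time algorithm.

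## 1 Introduction and Motivation

Program analyses describe the values of integer variables by constraint systems, and their most basic query is whether such a system has a solution. Difference Bound Matrices (DBMs) allow the constraints $x-y\le c$, and octagons allow $\pm x\pm y\le c$ [18]. Both reduce to shortest paths, so the Bellman–Ford algorithm handles $n$ variables and $m$ constraints in $O(nm)$ time.

Tiled loops and strided memory accesses also produce congruences $x\equiv r \pmod d$. To capture them, Pitchanathan, Cohen, Zinenko and Grosser [19] introduced *Strided DBMs* (SDBMs). They singled out *Harmonic SDBMs* (HSDBMs), in which each divisor divides the next, and found that these cover most emptiness checks in the MLIR-based workloads they examined. They proved that SDBM satisfiability is NP-hard and gave an $O(nmD)$ algorithm, where $D$ is the least common multiple of the divisors. For HSDBMs they gave an $O(n^4)$ algorithm. We know of no better published bounds for either problem. On sparse systems, the harmonic bound exceeds that of Bellman–Ford by a factor of $n^2$.

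This paper reduces that factor to at most a logarithm. Our main algorithm applies to every SDBM. Its cost depends on the parameter
$$\rho=\max_k\ \operatorname{lcm}(d_1,\dots,d_k)/d_k ,$$
where $d_k$ is the divisor of the $k$th variable. Harmonic systems are those with $\rho=1$, and a suitable variable order always makes $\rho$ at most the odd part of $D$. For example, divisors of the forms $2^a$ and $3\cdot2^a$ give $\rho\le3$, however large they are.

| System | Bound in [19] | Las Vegas, expected time | Deterministic |
|---|---|---|---|
| HSDBM | $O(n^4)$ | $O(nm\log(2+n^2/m))$ | $O(n^{2.9931})$ |
| SDBM | $O(nmD)$ | $O(\rho nm\log(2+\rho n^2/m))$ | $\tilde O(mD)$ |

The Las Vegas bounds (Theorem 8) are the main result. They come from one elementary algorithm, which uses only table lookups, binary search and depth-first search. The same bounds hold for deciding octagonal constraints with congruences (Theorem 13), the question that motivated [19]. The deterministic bounds (Theorems 10 and 11) combine adaptations of classical reductions with recent shortest-path algorithms.

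The difficulty is rounding. A bound propagated around a cycle of positive weight can come back tighter, so the usual analyses of Dijkstra's and the Bellman–Ford algorithm do not apply. We insert the variables one at a time and store the extremal solutions of every prefix of the system. Each new extremal solution is a coordinatewise minimum of stored ones. We show that this minimum can be certified edge by edge, and that pruned searches in random order find it while scanning each edge only logarithmically often in expectation.

Finally, we give two reductions from CNF satisfiability with unbounded clause width (Theorem 14). If that problem admits no exponential speedup, then SDBMs cannot be decided in $D^{1-\varepsilon}m^{O(1)}$ time, and HSDBMs cannot be decided in $O(m^{7/6-\varepsilon})$ time.

## 2 SDBMs, HSDBMs, and $\rho$-Harmonic SDBMs

We write $[n]=\{1,\dots,n\}$. The largest multiple of $d$ not exceeding $a$ is $\lfloor a\rfloor_d$, with $\lfloor\infty\rfloor_d=\infty$. Comparisons, minima, maxima, infima and suprema of vectors are coordinatewise, as is the addition of a scalar to a vector.

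**Definition 1 ([19]).** An *SDBM* over $x_1,\dots,x_n\in\mathbb Z$ consists of constraints
$$x_j\le x_i+c_{ij}\quad((i,j)\in E),\qquad x_i\equiv r_i \pmod{d_i}\quad(i\in[n]),$$
together with optional upper and lower bounds on single variables. All constants are integers, and $0\le r_i<d_i$. We call $d_i$ the *stride* of $x_i$. The system is an *HSDBM* if $d_1\mid d_2\mid\dots\mid d_n$.

We regard $E$ as the edge set of a directed graph and put $c_{ij}=\infty$ for non-edges. Loops can be checked and discarded, and only the tightest of several parallel constraints is kept. We let $m$ count all constraints, including the congruences, so that $n\le m=O(n^2)$. Let $W\ge2$ bound the absolute values of the constants in the inequalities.

Our upper bounds count arithmetic operations, including division with remainder. The notation $\tilde O$ hides factors polylogarithmic in $m$, $D$ and $W$. A Las Vegas algorithm always answers correctly, and only its running time is random.

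**Definition 2.** Let $D_k=\operatorname{lcm}(d_1,\dots,d_k)$, so that $D=D_n$. A system, with its given variable order, is *$\rho$-harmonic* if $D_k\le\rho d_k$ for all $k$.

**Lemma 3.** *Let $q$ be a prime and let $q^a$ be the largest power of $q$ dividing $D$. Sorting the variables by increasing exponent of $q$ in their strides makes the system $(D/q^a)$-harmonic.*

*Proof.* After sorting, $D_k$ and $d_k$ contain the same power of $q$. So $D_k/d_k$ is a divisor of $D$ that is coprime to $q$. ∎

## 3 Satisfiability

An SDBM is *simple* if it has no variable bounds and all its remainders are zero. We use the reduction of [19] to this form. First take $x_i-r_i$ as the new $i$th variable. Then append a variable $x_{n+1}\in D\mathbb Z$ and turn each bound on $x_i$ into the same bound on $x_i-x_{n+1}$.

Any solution of the new system can be shifted by a multiple of $D$ so that $x_{n+1}=0$, and such solutions correspond exactly to those of the input. The reduction preserves $\rho$. For the rest of this section the system is simple.

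### 3.1 Extremal solutions of prefixes

The *$k$th prefix* consists of the constraints involving only $x_1,\dots,x_k$. Let $S_k\subseteq\mathbb Z^k$ be its solution set. An *extended solution* of this prefix is a vector $X$ with $X_v\in d_v\mathbb Z\cup\{\infty\}$ and $X_v\le X_u+c_{uv}$ for all edges $(u,v)$ inside $[k]$.

**Lemma 4 (Lattice Lemma).** *Suppose $p\in S_k$.*

1. *$S_k$ is closed under minima, maxima and adding multiples of $D_k$.*
2. *The supremum of a non-empty subset of $S_k$ is an extended solution.*
3. *If $X$ is an extended solution, then its truncations $\min(X,p+qD_k)$, for $q\in\mathbb Z$, lie in $S_k$ and increase to $X$ as $q\to\infty$.*

*Proof.* The inequality $x_v\le x_u+c_{uv}$ is preserved by minima, suprema and common shifts, even when coordinates may equal $\infty$. The set $d_v\mathbb Z\cup\{\infty\}$ is closed under finite minima, non-empty suprema and adding multiples of $D_k$. Truncations have only finite coordinates. ∎

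When $S_k\neq\varnothing$, define for $t\in d_k\mathbb Z$
$$U_k(t)=\sup\{x\in S_k: x_k\le t\},\qquad L_k(t)=\inf\{x\in S_k:x_k\ge t\}.$$
Both sets are non-empty by shifting. Both functions are non-decreasing in $t$, and
$$U_k(t+D_k)=U_k(t)+D_k,\qquad L_k(t+D_k)=L_k(t)+D_k. \tag{1}$$
We store them for the at most $\rho$ values $t\in d_k\mathbb Z\cap[0,D_k)$. Any coordinate of $U_k(t)$ or $L_k(t)$ can then be evaluated in constant time.

Negating all variables reverses all edges. The upper and lower tables of the reversed system are $-L_k(-t)$ and $-U_k(-t)$ respectively. It is therefore enough to explain how to compute $U_k$ from the tables $U_i,L_i$ with $i<k$.

### 3.2 Inserting a variable

Fix $k\ge2$ with $S_{k-1}\ne\varnothing$, and a candidate value $t\in d_k\mathbb Z$ for $x_k$. The edges leaving $k$ impose upper bounds $b_u=t+c_{ku}$, possibly infinite, on the variables $x_u$ with $u<k$. For $i<k$ let
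$$T_i=\{x\in S_i: x_u\le b_u\text{ for all }u\le i\},\qquad \alpha_i=\sup\{x_i:x\in T_i\}.$$
Each $T_i$ is non-empty, because solutions can be shifted downwards. Our goal is the vector $\sup T_{k-1}$. We first compute the numbers $\alpha_i$.

**Lemma 5.** *For $\tau\in d_i\mathbb Z$, we have $\tau\le\alpha_i$ if and only if $L_i(\tau)_u\le b_u$ for all $u\le i$. If $o_k$ edges leave $k$, then $\alpha_1,\dots,\alpha_{k-1}$ can be computed in $O(n(1+o_k)\log(2\rho))$ time.*

*Proof.* If $\tau\le\alpha_i$, some $x\in T_i$ has $x_i\ge\tau$, and then $L_i(\tau)_u\le x_u\le b_u$. Conversely, suppose these inequalities on $L_i(\tau)$ hold. For each $u\le i$, choose a point of $S_i$ whose $i$th coordinate is at least $\tau$ and whose $u$th coordinate is at most $b_u$. The minimum of these points lies in $T_i$ and has $i$th coordinate at least $\tau$.

Hence $\alpha_i$ is the minimum, over edges $(k,u)$ with $u\le i$, of
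$$\sup\{\tau\in d_i\mathbb Z:L_i(\tau)_u\le b_u\},$$
where an empty minimum is $\infty$. By monotonicity and (1), the function $\tau\mapsto L_i(\tau)_u$ is either identically $-\infty$ or everywhere finite. In the first case the supremum is $\infty$. In the second it lies in $[qD_i,(q+1)D_i)$, where $q=\lfloor(b_u-L_i(0)_u)/D_i\rfloor$. Binary search finds it among at most $\rho$ candidates. ∎

For each $i<k$, define a vector $y^i$ indexed by $[k-1]$:
$$y^i_v=\begin{cases}U_i(\alpha_i)_v&\text{if }v\le i\text{ and }\alpha_i<\infty,\\ \infty&\text{otherwise.}\end{cases}$$
Its restriction to $[i]$ is an extended solution, and $y^i_i\le\alpha_i$. For $j\ge i$, every point of $T_j$ restricts to a point of $T_i$, whose last coordinate is at most $\alpha_i$. Therefore
$$x_u\le y^i_u\qquad\text{whenever }x\in T_j\text{ and }u\le i\le j<k. \tag{2}$$

We will see that $\sup T_{k-1}=\min_i y^i$. Evaluating this minimum directly takes quadratic time. The next lemma shows that a local condition is enough, so most entries of the $y^i$ need never be read.

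**Lemma 6 (Local Envelope Lemma).** *Let $X\in(\mathbb Z\cup\{\infty\})^{k-1}$ satisfy the following.*

1. *$X_v\le y^v_v$ for all $v<k$.*
2. *Every $u$ with $X_u<\infty$ has an owner $i<k$ such that $X_u=y^i_u$, and $X_v\le y^i_v$ for every edge $(u,v)$ with $v<k$.*

*Then $X=\sup T_{k-1}$.*

*Proof.* An owner $i$ of $u$ satisfies $i\ge u$, since $y^i_u$ is finite. So (2) gives $X\ge\sup T_{k-1}$. Also, each finite $X_u$ is a multiple of $d_u$, and $X_v\le y^v_v\le\alpha_v\le b_v$ for all $v$.

Consider an edge $(u,v)$ inside $[k-1]$ with $X_u<\infty$, and let $i$ own $u$. If $v\le i$, the edge belongs to the $i$th prefix, so
$$X_v\le y^i_v\le y^i_u+c_{uv}=X_u+c_{uv}.$$
If $v>i$, the edge belongs to the $v$th prefix. By (2), every $x\in T_v$ then satisfies $x_v\le x_u+c_{uv}\le y^i_u+c_{uv}$. Hence
$$X_v\le\alpha_v\le X_u+c_{uv}.$$

Thus $X$ is an extended solution with $X\le b$. By Lemma 4, its truncations lie in $T_{k-1}$ and increase to $X$. This gives $X\le\sup T_{k-1}$. ∎

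The following procedure establishes the two conditions. It evaluates entries $y^i_v$ on demand, in constant time each.

```
function Envelope()
    put the indices 1, ..., k-1 in uniformly random order
    s ← min(k-1, ⌈m/n⌉)
    X ← minimum of the vectors y^i over the first s indices i
    for each remaining index i, in order:
        Visit(i, i)
    return X

procedure Visit(i, v)
    if y^i_v < X_v:
        X_v ← y^i_v
        for each edge (v, w) with w < k:
            Visit(i, w)
```

**Lemma 7.** *Envelope always returns $\sup T_{k-1}$. Its expected running time is $O(m\log(2+n^2/m))$.*

*Proof.* The entries of $X$ only decrease, and $X_i\le y^i_i$ holds once index $i$ has been processed. This gives condition 1 of Lemma 6.

For condition 2, let the owner of $u$ be an index $i$ that supplied the final value of $X_u$. If $i$ is among the first $s$ indices, then $X\le y^i$. Otherwise Visit$(i,v)$ was called for every edge $(u,v)$ with $v<k$, and it left $X_v\le y^i_v$. Lemma 6 now gives correctness.

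For the running time, fix a vertex $v$. We count how often the main loop lowers $X_v$. A top-level call Visit$(i,i)$ lowers it at most once. It does so exactly when there is a path from $i$ to $v$ inside $[k-1]$ all of whose vertices $w$ satisfy $y^i_w<X_w$ before the call. Between top-level calls, let $A$ be the set of unprocessed indices that have such a path. Since $X$ only decreases, **no index ever enters $A$**.

Rank all indices $i$ by increasing $y^i_v$, breaking ties by $i$. Let $h(a)=\sum_{j=1}^a1/j$, with $h(0)=0$. We claim that from any state with $|A|=a$, the expected number of further decreases of $X_v$ is at most $h(a)$.

We use induction on the number $R$ of unprocessed indices. The case $R=0$ is trivial. Otherwise, the next index is uniform among these $R$, conditionally on the past. If it lies outside $A$, then $X_v$ is unchanged and $A$ does not grow. If it is the $j$th member of $A$ in the ranking, then $X_v$ decreases once, and only the first $j-1$ members can remain in $A$. The expectation is therefore at most
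$$\Bigl(1-\frac aR\Bigr)h(a)+\frac1R\sum_{j=1}^a\bigl(1+h(j-1)\bigr)=h(a),$$
because the sum equals $a\,h(a)$. This proves the claim.

When the main loop starts, every member of $A$ ranks before all of the first $s$ indices. Those indices form a uniformly random $s$-subset of $[k-1]$, so at that moment
$$\mathbb E|A|\le\frac{k-1-s}{s+1}\le\frac{n^2}m .$$
By $h(a)\le1+\ln(1+a)$ and Jensen's inequality, $X_v$ decreases $O(\log(2+n^2/m))$ times in expectation.

Each decrease costs time proportional to one plus the out-degree of $v$. All other work takes $O(sn)=O(m)$ time. Summing over $v$ gives the bound. ∎

### 3.3 Satisfiability in $O(\rho nm\log(2+\rho n^2/m))$ expected time

It remains to account for the edges entering $k$ and to range over the values of $t$.

**Theorem 8.** *A Las Vegas algorithm decides the satisfiability of a $\rho$-harmonic SDBM in expected time*
$$O\bigl(\rho\,nm\log(2+\rho n^2/m)\bigr)$$
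*and space $O(\rho n^2)$. If the system is satisfiable, the algorithm also returns a solution and the exact supremum and infimum of every variable. All numbers it uses have $O(\log(nWD))$ bits.*

*In particular, HSDBMs are solved in expected time $O(nm\log(2+n^2/m))$, which is both $O(nm\log n)$ and $O(n^3)$.*

*Proof.* We process $k=1,\dots,n$, maintaining the tables and a point $p\in S_k$. Initially $U_1(t)=L_1(t)=(t)$ and $p=(0)$.

Let $k\ge2$. We find $D_k$ in $O(\rho)$ time, as the first positive multiple of $d_k$ that is divisible by $D_{k-1}$. Write $X(t)$ for the vector $\sup T_{k-1}$ associated with $t$. It is non-decreasing in $t$, and $X(t+D_k)=X(t)+D_k$. Using Lemmas 5 and 7, compute it for each $t\in d_k\mathbb Z\cap[0,D_k)$.

Call $t$ *feasible* if some $x\in S_k$ has $x_k=t$. We claim that $t$ is feasible if and only if
$$t\le X(t)_u+c_{uk}\qquad\text{for every edge }(u,k)\text{ with }u<k. \tag{3}$$
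Condition (3) is necessary, because the first $k-1$ coordinates of such an $x$ form a point of $T_{k-1}$. Conversely, suppose (3) holds. Then
$$\bigl(\min(X(t),\,p+qD_{k-1}),\ t\bigr)\in S_k \tag{4}$$
for every integer $q$ large enough that $t\le p_u+qD_{k-1}+c_{uk}$ on all these edges. This proves the claim. Letting $q\to\infty$ also shows that, for feasible $t$,
$$\sup\{x\in S_k:x_k=t\}=(X(t),t).$$

Feasibility has period $D_k$. If no tested value is feasible, we report that the system is unsatisfiable. Otherwise, monotonicity of $X$ gives
$$U_k(t)=(X(t'),t'),$$
where $t'$ is the largest feasible value not exceeding $t$. This fills the table $U_k$ in $O(\rho n)$ time. We obtain $L_k$ by the same computation on the reversed system. We update $p$ by (4), using a feasible $t\in[0,D_k)$ and the least admissible $q\ge0$.

At the end, $p$ is a solution. The last variable is the one appended in the reduction to simple form, so its tables at $t=0$ give the extreme values of the input variables after the remainders are added back.

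There are at most $2\rho n$ calls to Envelope, of total expected cost $O(\rho nm\log(2+n^2/m))$. The out-degrees sum to at most $m$ in both the system and its reversal, so the calls to Lemma 5 cost $O(\rho nm\log(2\rho))$ in total. The remaining work is $O(\rho n^2)$. Since $n\le m=O(n^2)$, these terms sum to the stated bound. The sizes of the numbers are bounded in Appendix A.1. ∎

### 3.4 Satisfiability for HSDBMs in deterministic $O(n^{2.9931})$ time

The algorithm of [19] alternates full path closures with rounding. For satisfiability, it is enough to round each entry once, if this is done in the right order. Given a simple HSDBM, define for all $i,j\in[n]$, including $i=j$,
$$a_{ij}=\Bigl\lfloor\min\Bigl(c_{ij},\ \min_{k<\min(i,j)}(a_{ik}+a_{kj})\Bigr)\Bigr\rfloor_{d_{\min(i,j)}}. \tag{5}$$
The following lemma is a one-directional form of the suffix projection lemma of [19].

**Lemma 9.** *A simple HSDBM is satisfiable if and only if $a_{kk}\ge0$ for all $k$. In that case, a solution can be obtained from the matrix $a$ in $O(n^2)$ time.*

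*Proof.* In any solution, $x_j-x_i$ is a multiple of $d_{\min(i,j)}$. Induction on $\min(i,j)$ therefore gives $x_j-x_i\le a_{ij}$, which proves necessity.

Conversely, set $x_n=0$. Suppose that $x_{k+1},\dots,x_n$ satisfy their congruences and that $x_j-x_i\le a_{ij}$ for all $i,j>k$. For $i=j$ this inequality is the hypothesis. We need $x_k\in d_k\mathbb Z$ with
$$x_j-a_{kj}\le x_k\le x_i+a_{ik}\qquad\text{for all }i,j>k.$$
No lower bound exceeds an upper bound, because $a_{ij}\le a_{ik}+a_{kj}$. Every finite bound is a multiple of $d_k$, so a suitable $x_k$ exists. The final vector is a solution because $a_{ij}\le c_{ij}$. ∎

The *min-plus product* of matrices $A$ and $B$ has entries $\min_k(A_{ik}+B_{kj})$. By [2, Theorem 1.1], the product of two $s\times s$ real matrices can be computed deterministically in $O(s^{2.9931})$ time, using only additions, subtractions and comparisons on the entries. Infinite entries can be replaced by a sufficiently large finite value.

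**Theorem 10.** *Suppose that $s\times s$ min-plus products can be computed in $O(s^\mu)$ time, where $\mu>2$. Then an HSDBM can be decided, and a solution found if one exists, in $O(n^\mu)$ time. In particular, this can be done deterministically in $O(n^{2.9931})$ time.*

*Proof.* Pad $n$ to a power of two with isolated variables of stride $d_n$. We evaluate (5) in place, starting from the matrix $c$.

For index intervals $I,J$ of equal length, put $\kappa(I,J)=\min(I\cup J)$. A recursive call on the block $I\times J$ makes all its entries final, under two preconditions:

- Entry $(i,j)$ of the block holds the minimum of $c_{ij}$ and all $a_{ik}+a_{kj}$ with $k<\kappa(I,J)$.
- The entries to the left of the block in rows $I$, and above the block in columns $J$, are final.

Both hold initially for $[n]\times[n]$. For a single entry, the call performs the rounding in (5).

A larger block processes its quadrants in the order top left, top right, bottom left, bottom right. This order guarantees the second precondition for each quadrant $I'\times J'$. To establish the first, let
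$$K=\{k:\kappa(I,J)\le k<\kappa(I',J')\},$$
which has at most $|I|/2$ elements. The blocks $I'\times K$ and $K\times J'$ lie to the left of and above the quadrant, so they are final. We replace the quadrant by its entrywise minimum with their min-plus product, and then recurse.

The cost satisfies $T(s)=4T(s/2)+O(s^\mu)$, so $T(n)=O(n^\mu)$. By induction, a finite $a_{ij}$ has absolute value at most $2^{\min(i,j)}(W+D)-D$, so the entries have polynomial bit length. Lemma 9 completes the proof. ∎

### 3.5 Satisfiability for SDBMs in deterministic $\tilde O(mD)$ time

For small $D$, we remove the congruences by adapting the discretization of Conforti, Di Summa, Eisenbrand and Wolsey [6].

The resulting DBM is solved by a shortest-path algorithm. Consider a directed graph with at most $M$ vertices and edges, and integer weights of absolute value at most $C$. Single-source distances or a negative cycle can be found deterministically in $M\log^{O(1)}(MC)$ time [13, Theorem 1.1]. After a source is joined to every vertex, this decides a DBM and finds a solution if there is one.

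**Theorem 11.** *A simple SDBM reduces to a DBM without congruences that has*
$$M=\sum_i\frac D{d_i}+\sum_{(i,j)\in E}\frac D{\max(d_i,d_j)}\le mD$$
*constraints. Consequently, any SDBM can be decided, and a solution found if one exists, in deterministic $\tilde O(mD)$ time.*

*Proof.* Introduce integer variables $Y_i(r)$ for $r\in d_i\mathbb Z\cap[0,D)$. Extend the notation to all $r\in\mathbb Z$ by
$$Y_i(r)=Y_i(\lfloor r\rfloor_{d_i}),\qquad Y_i(r+D)=Y_i(r)+1.$$
Each $Y_i(r)$ is then a variable plus a constant. Impose
$$Y_i(r)\le Y_i(r+d_i)\qquad(r\in d_i\mathbb Z\cap[0,D)).$$
For each edge $(i,j)$, also impose
$$Y_j(r)\le Y_i(r+c_{ij}) \tag{6}$$
for all $r\in[0,D)$ in one residue class. The class is $r\equiv0\pmod{d_j}$ if $d_j\ge d_i$, and $r\equiv-c_{ij}-1\pmod{d_i}$ otherwise. These are $M$ difference constraints with constants $O(W)$.

A solution $x$ of the SDBM gives the solution $Y_i(r)=\lfloor(x_i+r)/D\rfloor$.

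Conversely, let $Y$ be a solution. Each function $Y_i$ is non-decreasing, is unbounded in both directions, and increases only at multiples of $d_i$. So there is an $x_i\in d_i\mathbb Z$ with
$$Y_i(r)\ge0\iff r\ge-x_i.$$
By periodicity, (6) holds on its entire residue class.

- If $d_j\ge d_i$, take $r=-x_j$. This gives $Y_i(c_{ij}-x_j)\ge0$.
- Otherwise take $r=-x_i-c_{ij}-1$. This gives $Y_j(-x_i-c_{ij}-1)<0$.

In both cases $x_j\le x_i+c_{ij}$. ∎

## 4 Octagonal Constraints

A *strided octagon* is defined like an SDBM, but allows all inequalities $\pm x_i\pm x_j\le c$. After a translation, its remainders are zero. We write a bound $\pm x_i\le c$ as $\pm2x_i\le2c$.

We use the standard doubling [18]. Variables $z_{2i-1}$ and $z_{2i}$, both of stride $d_i$, stand for $x_i$ and $-x_i$. Let $\bar v$ denote the partner of index $v$. Each inequality becomes a difference constraint $z_v\le z_u+c$, to which we add its mirror image $z_{\bar u}\le z_{\bar v}+c$.

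The result is a simple SDBM with the same $\rho$. In this section $d_w,D_w,S_w,U_w,L_w$ refer to this doubled system. For even $w$, the set $S_w$ is invariant under the map $z\mapsto z^*$ given by $z^*_v=-z_{\bar v}$. The solutions of the octagon correspond to the *symmetric* solutions, those with $z=z^*$.

**Lemma 12.** *Suppose the doubled system is satisfiable. It has a symmetric solution if and only if, for every even $w$, some $t\in d_w\mathbb Z$ satisfies*
$$t+L_w(t)_{w-1}\le0\le t+U_w(t)_{w-1}. \tag{7}$$

*Proof.* Given a symmetric solution $z$, take $t=z_w$.

For the converse, we build a symmetric point of $S_w$ by induction on even $w$, starting with the empty vector. By (7), there are $x,y\in S_w$ with
$$x_w\le t,\quad x_{w-1}\ge-t,\qquad y_w\ge t,\quad y_{w-1}\le-t.$$
Replace $t$ by the largest value not exceeding $t$ that coordinate $w$ takes on $S_w$. Both $x_w$ and $x^*_w=-x_{w-1}$ are such values, so all four inequalities persist. Choose $a\in S_w$ with $a_w=t$.

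Let $\operatorname{med}$ denote the coordinatewise median. It preserves $S_w$, being composed of minima and maxima, and it commutes with $*$. Put
$$z=\begin{cases}\operatorname{med}(a,a^*,y)&\text{if }a_{w-1}\ge-t,\\ \operatorname{med}(a,a^*,x)&\text{otherwise.}\end{cases}$$
Since $a^*_{w-1}=-t$ and $a^*_w=-a_{w-1}$, in both cases $(z_{w-1},z_w)=(-t,t)$.

Let $p$ be a symmetric point of $S_{w-2}$, extended by the coordinates $(-t,t)$. The vector $p'=\operatorname{med}(z,z^*,p)$ is symmetric and satisfies all congruences. It satisfies each inequality inside $[w-2]$, because all three arguments do.

Every other inequality involves $w-1$ or $w$. On these two coordinates $p'$, $z$ and $z^*$ agree, and on every other coordinate $p'$ lies between $z$ and $z^*$. So these inequalities hold too, and $p'\in S_w$. ∎

**Theorem 13.** *A Las Vegas algorithm decides the satisfiability of a $\rho$-harmonic strided octagon in expected time $O(\rho nm\log(2+\rho n^2/m))$.*

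*Proof.* Run the algorithm of Theorem 8 on the doubled system. If that system is unsatisfiable, so is the octagon. Otherwise, test (7) for each even $w$ as follows.

If the left expression is identically $-\infty$, every sufficiently large $t$ satisfies (7). If not, it is finite and increasing, and it gains $2D_w$ over each period $D_w$. As in Lemma 5, we find the largest $t$ at which it is non-positive in $O(\log(2\rho))$ time. The right expression is non-decreasing, so it suffices to test it at this $t$. ∎

## 5 Hardness

Cygan et al. [8] consider the hypothesis that CNF formulas $\varphi$ with $N$ variables and *unbounded* clause width cannot be decided in $2^{(1-\delta)N}|\varphi|^{O(1)}$ time for any $\delta>0$. Here $|\varphi|\ge N$ is the length of the formula. The recent refutations of the exponential time hypotheses for bounded width leave this hypothesis open [17, Section 1.2]. The following reductions are unconditional.

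**Theorem 14.** *From a CNF formula $\varphi$ with $N$ variables, one can construct each of the following systems, satisfiable exactly when $\varphi$ is.*

1. *For any fixed rational $0<\beta<1$, an SDBM with $D\le2^{\beta N+o(N)}$ and $m\le2^{(1-\beta)N+o(N)}|\varphi|$.*
2. *An HSDBM with two distinct strides and $m=O(2^{6N/7}|\varphi|)$.*

*All constants have $O(N)$ bits. The construction time is the stated bound on $m$ times $|\varphi|^{O(1)}$.*

The proof is in Appendix A.

**Corollary 15.** *Assume the above hypothesis, for randomized algorithms as well as deterministic ones, with arithmetic charged by bit length. Then for no $\varepsilon>0$ can*

- *SDBMs be decided in time $D^{1-\varepsilon}m^{O(1)}$ or $\rho^{1-\varepsilon}m^{O(1)}$, or*
- *HSDBMs with two distinct strides be decided in time $O(m^{7/6-\varepsilon})$.*

*This remains true with extra factors polynomial in the bit length of the constants.*

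*Proof.* We may assume $\varepsilon<1/6$. On the systems of part 1, time $D^{1-\varepsilon}m^a$ is at most $2^{\gamma N+o(N)}|\varphi|^{O(1)}$, where $\gamma=(1-\varepsilon)\beta+a(1-\beta)$. For $\beta$ close to $1$ we have $\gamma<1$. The same argument applies to $\rho$, since $\rho\le D$. On the systems of part 2, time $m^{7/6-\varepsilon}$ is at most $2^{(1-6\varepsilon/7)N}|\varphi|^{O(1)}$. ∎

Part 1 gives $mD\le2^{N+o(N)}|\varphi|$ for every $\beta$. Under the same hypothesis, the bound of Theorem 11 therefore cannot be improved to $(mD)^{1-\varepsilon}$ on any one of these families.

## 6 Related Work

The closest work is that of Pitchanathan et al. [19]. The domains, the shifting argument, the reduction to simple form and the projection idea behind Lemma 9 are theirs. After rescaling, an SDBM is a monotone integer system with two variables per inequality. Hochbaum and Naor [15] solve such systems in time that depends on the ranges of the variables. Deppert, Jansen and Klein [12] decide a star-shaped special case of HSDBMs in $O(n^2)$ time. Theorem 8 comes within a logarithmic factor of that bound on every constraint graph with $O(n)$ edges.

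Inserting vertices one at a time goes back to Dantzig's shortest-path algorithm [10]. Pruned searches in random order, analysed through harmonic numbers, are the basis of Cohen's least-element lists [5]. In that setting all searches use distances in one graph. Here the vectors $y^i$ solve different prefixes and involve rounding, so a search can be blocked before it reaches a vertex that it would improve. Lemma 6 and the shrinking set in Lemma 7 show that this harms neither correctness nor running time.

Recurrence (5) adds rounding to directional path consistency [11], and its block evaluation follows the pattern of Valiant's parser [21]. Truly subcubic min-plus products are due to Alman and Vassilevska Williams [1], and we use the deterministic bound of [2]. The encoding in Theorem 11 is essentially that of [6]. Near-linear shortest paths with negative integer weights are due to Bernstein, Nanongkai and Wulff-Nilsen [4], and we use the deterministic bound of [13]. Lemma 12 plays the role of the parity test for integer octagons without congruences [3, 16].

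The first hardness reduction encodes assignments by residues modulo primes, following Stockmeyer and Meyer [20]. The second passes through a threshold version of the $n$-pairs diameter problem of Dalirrooyfard et al. [9]. Its graph combines Hesse's alternating coordinates [14] with strictly convex weights, as in the distance-preserver constructions of Coppersmith and Elkin [7].

## 7 Conclusion

Harmonic congruences can be added to difference or octagonal constraints while keeping the expected cost of satisfiability within a logarithmic factor of the Bellman–Ford bound. For arbitrary strides, our two general algorithms together decide an SDBM in $\tilde O(m\min(D,\rho n))$ expected time.

Two questions remain. We do not know whether Theorem 8 can be derandomized with only a polylogarithmic loss. For sparse HSDBMs, there is also a gap between the conditional lower-bound exponent $7/6$ and the upper-bound exponent $2$. We have not evaluated the algorithms experimentally, and the subcubic bound of Theorem 10 is of theoretical interest only.

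## Appendix A. Deferred Proofs

### A.1 Sizes of numbers in Theorem 8

The reduction to simple form increases $W$ by at most $D$, so we may assume that the system is simple. Let $B=n(W+D)$.

Every satisfiable prefix has a solution whose coordinates differ by at most $B$. To see this, take a solution of minimum spread and sort its values. Suppose two consecutive values differ by more than $W+D$, and subtract $D$ from every value above the gap. Constraints bounding an upper variable by a lower one are only relaxed. Those in the other direction still hold, because the gap still exceeds $W$. This contradicts minimality.

Shifting such a solution shows that $U_k(t)_v\ge t-D-B$. If $v$ is reachable from $k$ inside $[k]$, then $U_k(t)_v\le t+nW$. Otherwise $U_k(t)_v=\infty$, since all unreachable variables can be raised together by multiples of $D$. So the finite entries of $U_k(t)$, and symmetrically of $L_k(t)$, are within $O(B)$ of $t$.

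By Lemma 5, all finite values $\alpha_i$, $y^i_v$ and $X_v$ then have absolute value $O(B)$. Since $q\ge0$ in (4), the coordinates of $p$ stay above $-O(B)$. The least admissible shift $qD_{k-1}$ is therefore $O(B)$, and the coordinates of $p$ stay below $O(nB)$. ∎

### A.2 Proof of Theorem 14, part 1

We may assume that $N$ is large. Let $b=\lceil\sqrt N\rceil$. Take a set $A$ of $\lfloor\beta N\rfloor$ Boolean variables and split it into $\lceil|A|/b\rceil$ blocks of at most $b$ variables. Assign distinct primes $q_j\in[2^b,2^{b+1}]$ to the blocks. Enough primes exist by the prime number theorem, and a sieve finds them in $2^{O(\sqrt N)}$ time. Their product is at most $2^{\beta N+O(\sqrt N)}$.

An integer $t$ encodes an assignment to $A$, in which block $j$ reads the low bits of $t\bmod q_j$. By the Chinese remainder theorem, every assignment is encoded by some $t$.

We build a directed two-terminal network whose arcs are labelled by residue classes. An arc is *open at $t$* if its class contains $t$.

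- For a literal in block $j$, use parallel arcs, one for each residue modulo $q_j$ that makes the literal false.
- For a clause, put fresh copies of the networks of its literals over $A$ in series. If it has no such literal, use one arc labelled $0\bmod1$.
- For an assignment $\sigma$ to the variables outside $A$, put in parallel fresh copies of the networks of the clauses that contain no literal made true by $\sigma$. If there are no such clauses, leave the two terminals unconnected.
- Put the networks of all assignments $\sigma$ in series, and call the terminals $s$ and $s'$.

There are at most $2^{(1-\beta)N+o(N)}|\varphi|$ nodes and arcs. A path from $s$ to $s'$ that is open at $t$ exists exactly when the assignment encoded by $t$ has no satisfying extension.

Give each node $v$ a variable $x_v$ of stride $1$. For each arc $(u,v)$ labelled $r\bmod q$, add a variable $z$ with
$$z\equiv r\pmod q,\qquad x_v\le z\le x_u+q-1.$$
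Finally, impose $x_s\le x_{s'}-1$.

Suppose this system has a solution, and put $t=x_s$. If $(u,v)$ is open at $t$ and $x_u\le t$, then $z\le t+q-1$ and $z\equiv t\pmod q$. Hence $x_v\le z\le t$. Since $x_{s'}>t$, no open path reaches $s'$, so $\varphi$ is satisfiable.

Conversely, suppose $\varphi$ is satisfiable, and choose $t$ with no open path from $s$ to $s'$. Set $x_v=t$ on the nodes reachable from $s$ by open arcs, and $x_v=t+1$ on the others. Then $x_s=x_{s'}-1$. For each arc $(u,v)$, let $z$ be the least member of its class that is at least $x_u$, so that $z\le x_u+q-1$. If $z\ge t+1$, then $x_v\le z$. If $z=t$, then $u$ is reachable and the arc is open, so $x_v=t$. All constraints hold. ∎

### A.3 Proof of Theorem 14, part 2

We first show that two strides suffice to test many distances in one graph.

**Lemma 16.** *Let $G$ be a directed graph with non-negative integer weights $w$. Let $(s_j,t_j)$, for $j\in[P]$, be pairs of vertices with integer thresholds $\theta_j\ge0$. Put $B=1+\max_j\theta_j$ and $H=PB$. In linear time one can construct an HSDBM with strides $1$ and $H$ that is satisfiable exactly when $\operatorname{dist}(s_j,t_j)>\theta_j$ for some $j$.*

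*Proof.* Use a variable $x_v$ of stride $1$ for each vertex, and variables $z_j\equiv-jB\pmod H$, with indices taken modulo $P$. For all edges $(u,v)$ and all $j$, impose
$$x_v\le x_u+w(u,v),\qquad x_{s_j}\le z_j,\qquad z_{j+1}\le x_{t_j}+H-B-\theta_j-1.$$

If $\operatorname{dist}(s_j,t_j)\le\theta_j$, these constraints imply $z_{j+1}\le z_j-B+H-1$. Since $z_{j+1}\equiv z_j-B\pmod H$, it follows that $z_{j+1}\le z_j-B$. This cannot hold for every $j$ around the cycle.

Conversely, suppose $\operatorname{dist}(s_i,t_i)>\theta_i$. Put
$$z_j=((i-j)\bmod P)\,B,\qquad x_v=\min(\operatorname{dist}(s_i,v),B).$$
The edge constraints hold. For $j\ne i$, we have $x_{s_j}\le B\le z_j$ and
$$z_{j+1}\le H-2B\le x_{t_j}+H-B-\theta_j-1.$$
For $j=i$, we have $x_{s_i}=z_i=0$, $z_{i+1}=H-B$ and $x_{t_i}\ge\theta_i+1$. So all inequalities hold. Subtracting $iB$ from every variable satisfies the congruences as well. ∎

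Now pad $N$ to a multiple of $7$ and let $\ell=2^{N/7}$. Split the Boolean variables into groups of sizes $5N/7$, $N/7$ and $N/7$. Identify the assignments to the first group with $[\ell]\times(\mathbb Z/\ell^2\mathbb Z)^2$, and those to each other group with $\{0,\dots,\ell-1\}$. A partial assignment *misses* a clause if it makes none of the clause's literals true.

Let $\Gamma=\{0,\dots,2\ell^2-1\}^2$. The graph has a vertex $(j,Q)$ for each $0\le j\le\ell$ and $Q\in\Gamma$. For $j\ge1$, it also has a vertex $(j,Q,C)$ for each clause $C$ missed by the first-group assignment $(j,Q\bmod\ell^2)$. Whenever the endpoints exist, add

- an edge $(j-1,Q-(a,0))\to(j,Q,C)$ of weight $a^2$, for each second-group assignment $a$ that misses $C$;
- an edge $(j,Q,C)\to(j,Q+(0,b))$ of weight $b^2$, for each third-group assignment $b$ that misses $C$.

For each $Q\in\{0,\dots,\ell^2-1\}^2$ and each $a,b\in\{0,\dots,\ell-1\}$, form the pair
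$$\bigl((0,Q),\ (\ell,Q+\ell(a,b))\bigr)\qquad\text{with threshold }\ell(a^2+b^2).$$
There are $\ell^6$ pairs, and the graph has size $O(\ell^6|\varphi|)$.

A path joining such a pair takes steps $a_1,b_1,\dots,a_\ell,b_\ell$ with $\sum_j a_j=\ell a$ and $\sum_j b_j=\ell b$. Its weight is
$$\ell(a^2+b^2)+\sum_j(a_j-a)^2+\sum_j(b_j-b)^2.$$
So the distance is at most the threshold exactly when there is a path with all $a_j=a$ and all $b_j=b$. The positions along that route stay in $\Gamma$. The path therefore exists exactly when, for every $j\in[\ell]$, the complete assignment
$$\bigl((j,\ (Q+(ja,(j-1)b))\bmod\ell^2),\ a,\ b\bigr)$$
falsifies some clause.

As $j,Q,a,b$ vary, this expression ranges over all assignments. Hence some distance exceeds its threshold if and only if $\varphi$ is satisfiable. Lemma 16 now gives an HSDBM with two strides, $O(2^{6N/7}|\varphi|)$ constraints, and constants of absolute value $O(\ell^9)$. ∎
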